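# Sample-Optimal Estimation of Every Continuous Trace Function of a Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moments, entropies, partition functions and eigenvalue counts of a quantum state all have the form $\operatorname{Tr}f(\rho)$. Yao, Liu, Lin and Wang estimate a degree-$n$ polynomial of this kind to precision $\varepsilon$ from $O(\gamma^2n/\varepsilon^2)$ copies, where the coefficient norm $\gamma$ can be exponentially large. Optimal bounds have since been obtained for several particular functions. In this paper we determine the optimal precision for every continuous $f$, every dimension $d\ge3$ and every number of copies, up to universal constant factors in the precision and the number of copies. The answer is a local version of $\gamma$, defined by polynomial approximation on explicit short windows. As a consequence, polynomials of degree $n$ normalized only by $|f(y)|\le y$ have worst-case sample complexity $\Theta\big(n^2/\varepsilon^2+\min\{n^2d/\ln^2d,\ n^4/\ln^4n\}\big)$. We also obtain tight bounds for partition functions and eigenvalue filters.

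## I. Introduction

Many quantities in quantum information are nonlinear functions of the spectrum of a state. Tomography gives access to all of them, but it also pays for learning the eigenbasis. This raises the question of how many copies a given function $\operatorname{Tr}f(\rho)$ requires.

Yao, Liu, Lin and Wang [1] gave a general upper bound for polynomials by combining generalized SWAP tests. Their main theorem estimates $\sum_{j=1}^n\alpha_j\operatorname{Tr}\rho^j$ from $O(n/\varepsilon^2)$ copies when $\gamma=\sum_j|\alpha_j|$ equals one. Chen, Wang, Yu and Zhang [2] showed that this is optimal for $\operatorname{Tr}\rho^n$, and the first $n$ moments can be estimated together at almost the same cost [2, 3]. For other polynomials the overhead $\gamma^2$ can be exponential in $n$, even when the target always lies in $[-1,1]$.

More recent work exploits cancellations between moments. Bakshi, Singh and Tan [4] obtained optimal spectrum estimation, and Chen, Gao and Wang [5] obtained optimal von Neumann entropy estimation. The matching lower bounds come from Wang's moment-matching framework [6]; see also [7]. Rényi and Tsallis entropies are treated in [6, 8]. These methods apply broadly, but the upper and lower bounds are matched separately for each target.

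In this work we prove matching bounds for all continuous functions at once. We replace $\gamma$ by a *local normalization factor* $\gamma_N(f)$ and show that it characterizes the best precision attainable with $\Theta(N)$ copies. The constants do not depend on $f$, $d$ or $N$. We then evaluate $\gamma_N$ for three families of functions that arise in [1].

## II. The Local Normalization Framework

Fix $d\ge3$ and a continuous $f:[0,1]\to\mathbb R$, and write $F(\rho)=\operatorname{Tr}f(\rho)$. An estimator has *precision* $\varepsilon$ if, for every $d$-dimensional state, its error is at most $\varepsilon$ with probability at least $2/3$. Let $\varepsilon_N(f)$ be the infimum of the precisions attainable by measuring $\rho^{\otimes N}$. The letters $c,C$ denote positive universal constants that may change between lines.

Define a weight, a window radius and a window by

$$
w(y)=y+\frac1d,\qquad
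\sigma_N(x)^2=\frac1N\min\Big\{dx+\frac{d^2}N,\ 1-x+\frac1N\Big\},\qquad
I_x=\{y\in[0,1]:|y-x|\le\sigma_N(x)\}.
$$

Comparing $\sigma=\sigma_N(x)$ with $d/N$ and with $1/N$ shows that

$$
N\sigma^2\le\min\{2,\ d(x+\sigma),\ 1-x+\sigma\}.\tag{1}
$$

For a real polynomial $p(y)=\sum_{j\ge0}\alpha_j\big((y-x)/\sigma_N(x)\big)^j$ of any degree, put $\|p\|_x=\sum_{j\ge1}|\alpha_j|$. The local normalization factor is

$$
\gamma_N(f)=\inf_{\ell\in\mathbb R}\ \sup_{x\in[0,1]}\ \inf_p\left\{\|p\|_x+\sup_{y\in I_x}\frac{|f(y)-\ell y-p(y)|}{w(y)}\right\}.\tag{2}
$$

The linear term is free because $\operatorname{Tr}\rho=1$. Each window may use a different polynomial. Both $\varepsilon_N$ and $\gamma_N$ are nonincreasing in $N$.

**Theorem 1.** *There are a universal integer $A$ and a universal constant $C$ such that, for every $d\ge3$, every $N\ge1$ and every continuous $f:[0,1]\to\mathbb R$,*

$$
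\varepsilon_{AN}(f)\le C\,\gamma_N(f)\qquad\text{and}\qquad\gamma_{AN}(f)\le C\,\varepsilon_N(f).
$$

**Proof of the first inequality.** Divide $f$ by any number exceeding $\gamma_N(f)$ and subtract a linear term. We may then assume that every $x\in[0,1]$ has a polynomial $p_x$ with

$$
\|p_x\|_x\le1,\qquad|f-p_x|\le w\ \text{ on }I_x.\tag{3}
$$

We must achieve precision $C$ with $O(N)$ copies.

*Step 1: splitting the function.* By (3), $|f(y)-f(x)|\le4$ on $I_x$. For $x\ge1/3$, the window $I_x$ contains every $y\in[0,1]$ with $|\sqrt{1-y}-\sqrt{1-x}|\le1/(3\sqrt N)$. Chaining such steps gives

$$
|f(x)-f(y)|\le C\big(1+\sqrt N\,|\sqrt{1-x}-\sqrt{1-y}|\big),\qquad x,y\in[1/3,1].\tag{4}
$$

Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $\rho$. Put $f_0(y)=f(\min\{y,2/3\})$ for $y\ge0$, and $f_1=f-f_0$ on $[0,1]$. Then $F(\rho)=\operatorname{Tr}f_0(\rho)+f_1(x_1)$.

*Step 2: the largest eigenvalue.* Let $\lambda_1$ be the first row length obtained by weak Schur sampling on $N$ copies, and set $\hat x=\lambda_1/N$. We use two facts from [9]. First, $\mathbb E|\hat x-x_1|\le C/\sqrt N$. Second, $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of $N$ independent letters with law $(x_1,\dots,x_d)$.

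That length is at least the number of ones in the word. The excess is at most the maximum, over suffixes, of the number of other letters minus the number of ones. If $x_1\ge3/4$, this maximum reaches $k$ with probability at most $3^{-k}$, by the gambler's ruin bound. Use this and Chebyshev's inequality for $x_1\ge3/4$, and the first fact for $x_1<3/4$. In both cases, with probability at least $9/10$,

$$
|\hat x-x_1|\le C\sqrt{(1-x_1)/N}+C/N.
$$

On this event $|\sqrt{1-\hat x}-\sqrt{1-x_1}|\le C/\sqrt N$, so (4) gives $|f_1(\hat x)-f_1(x_1)|\le C$.

*Step 3: the remaining trace.* Let $b(y)=\min\{dy+d^2/N,\,1\}$. Proposition S1 in Appendix A joins the $p_x$ into one real polynomial $P(y)=\sum_kc_ky^k$ of degree at most $2N$ such that, for $y\in[0,1]$ and $m\ge1$,

$$
|P(y)-f_0(y)|\le Cw(y),\qquad
\Big|\frac{P^{(m)}(y)}{m!}\Big|^2\le\Big(\frac{CN}{b(y)+my}\Big)^m.\tag{5}
$$

On $M\ge4N$ fresh copies, measure

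$$
H=dc_0I+\sum_{k\ge1}c_k\overline U_k,\tag{6}
$$

where $\overline U_k$ is the average of all $k$-cycles of the $M$ registers and $\overline U_1=I$. The mean is $\operatorname{Tr}P(\rho)$. It is within $C$ of $\operatorname{Tr}f_0(\rho)$, because $\sum_iw(x_i)=2$.

Let $u$ be uniform on the probability simplex in $\mathbb R^m$, and let $M^{\underline m}$ denote the falling factorial. Proposition S2 in Appendix B gives

$$
\operatorname{Var}H\le\sum_{m=1}^{2N}\frac{m\cdot m!}{M^{\underline m}}\sum_{i_1\le\dots\le i_m}x_{i_1}\cdots x_{i_m}\varphi_{\mathbf i}^2,
\qquad\varphi_{\mathbf i}=\frac1{m!}\,\mathbb E\,P^{(m)}\Big(\sum_au_ax_{i_a}\Big).\tag{7}
$$

As in [5], we apply Feynman's identity $\mathbb E(\sum_au_az_a)^{-m}=\prod_az_a^{-1}$, valid for $z_a>0$. Together with (5), Cauchy–Schwarz and the concavity of $b(y)+my$, it yields

$$
\varphi_{\mathbf i}^2\le(CN)^m\prod_a\big(b(x_{i_a})+mx_{i_a}\big)^{-1}.
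$$

The numbers $t_i=x_i/(b(x_i)+mx_i)$ satisfy $t_i\le1/m$ and $\sum_it_i\le\sum_iw(x_i)=2$. Hence

$$
\sum_{i_1\le\dots\le i_m}t_{i_1}\cdots t_{i_m}\le(2/m)^m\prod_i(1-mt_i/2)^{-1}\le(2e^2/m)^m.
$$

Since $M^{\underline m}\ge(M/2)^m$, we get $\operatorname{Var}H\le\sum_mm(CN/M)^m$. This is at most one when $M$ is a large constant multiple of $N$. By Chebyshev's inequality, the outcome of $H$ plus $f_1(\hat x)$ has precision $C$. ∎

**Proof of the second inequality.** Suppose that an $N$-copy estimator $T$ has precision $\varepsilon>0$. We show that $\gamma_{AN}(f)\le C\varepsilon$ for $A=10^6$. In this proof, all windows and local norms refer to $\sigma_{AN}$.

*Step 1: choosing the linear term.* For probability vectors $p,q$, viewed as diagonal states,

$$
|F(p)-F(q)|\le C\varepsilon\big(1+\sqrt N\,\|\sqrt p-\sqrt q\|_2\big).\tag{8}
$$

Indeed, if $\|\sqrt p-\sqrt q\|_2\le1/(4\sqrt N)$, then the $N$-copy states have trace distance at most $1/4$, which forces $|F(p)-F(q)|\le2\varepsilon$. The general case follows by subdividing the spherical arc from $\sqrt p$ to $\sqrt q$.

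Let $h_0=1/(100\sqrt N)$ and $D(h)=f(\frac1{50})-f(\frac1{50}-h)$. Subtract a linear term from $f$, and the corresponding constant from $T$, so that $D(h_0)=0$. Apply (8) to $(y,\frac1{50},\frac{49}{50}-y)$ and $(y+h,\frac1{50}-h,\frac{49}{50}-y)$, padded with zeros. This gives

$$
|f(y+h)-f(y)-D(h)|\le C\varepsilon,\qquad y\in[\tfrac1{25},\tfrac{24}{25}],\quad0\le h\le h_0.
$$

The identity

$$
\int_0^{h_0}\big[f(\tfrac12+t+h)-f(\tfrac12+t)\big]dt=\int_0^h\big[f(\tfrac12+t+h_0)-f(\tfrac12+t)\big]dt
$$

then shows that $|D(h)|\le C\varepsilon$. Consequently,

$$
|f(y)-f(y')|\le C\varepsilon(1+\sqrt N|y-y'|),\qquad y,y'\in[\tfrac1{25},\tfrac{24}{25}].\tag{9}
$$

Extend $f|_{[1/8,3/4]}$ continuously to $\mathbb R$ by constants, and convolve it with the Gaussian of variance $1/N$. By (9), the resulting entire function $\tilde f$ satisfies

$$
|\tilde f(z)-f(S)|\le C\varepsilon\qquad\text{for }S\in[\tfrac18,\tfrac34],\ z\in\mathbb C,\ |z-S|\le1/\sqrt N.\tag{10}
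$$

*Step 2: a regular substitute for $F$.* Apply the same Haar-random unitary to all copies before measuring. This preserves the precision. Now

$$
G(\rho):=\mathbb E_\rho e^{iT/(2\varepsilon)}=\operatorname{Tr}(W\rho^{\otimes N}),
$$

where $\|W\|\le1$ and $W$ commutes with every $U^{\otimes N}$. The last expression defines $G$ on all matrices. On states, the real part of $Ge^{-iF/(2\varepsilon)}$ is at least $\frac23\cos\frac12-\frac13>\frac14$. Therefore

$$
\Phi:=F+2\varepsilon\operatorname{Arg}\big(Ge^{-iF/(2\varepsilon)}\big)
$$

is continuous and unitarily invariant, $|\Phi-F|\le\pi\varepsilon$, and $\Phi/(2\varepsilon)$ is an argument of $G$.

*Step 3: moving one eigenvalue of a flat block.* Suppose that $\rho$ has eigenvalue $a>0$ on an $r$-dimensional subspace $V$, and a unit eigenvector $\psi\perp V$ with eigenvalue $S\ge1/8$. For a unit vector $v\in V$ and $t\in\mathbb C$, set

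$$
\rho_{t,v}=\rho+t\big(|v\rangle\langle v|-|\psi\rangle\langle\psi|\big),\qquad R=\tfrac1{30}\sqrt{ra/N}.
$$

The value $G(\rho_{t,v})$ does not depend on $v$. Thus $|G(\rho_{t,v})-G(\rho)|\le\|Z\|_1$, where $Z=\mathbb E_v\rho_{t,v}^{\otimes N}-\rho^{\otimes N}$ and $v$ is Haar-random in $V$.

Cauchy–Schwarz gives $\|Z\|_1^2\le\operatorname{Tr}[Z^\dagger(\rho^{\otimes N})^{-1}Z]$, with the inverse taken on the support. Independent Haar vectors in $V$ satisfy $\mathbb E|\langle v|v'\rangle|^{2k}\le k!/r^k$. For $|t|<R$ we obtain

$$
\|Z\|_1^2\le\mathbb E\Big(1+\frac{|t|^2|\langle v|v'\rangle|^2}a+\frac{|t|^2}S\Big)^N-1
\le\frac{e^{8N|t|^2}}{1-N|t|^2/(ra)}-1<\frac1{64}.
$$

Since $|G(\rho)|>1/4$, the function $\Lambda(t)=\operatorname{Log}(G(\rho_{t,v})/G(\rho))$ is holomorphic and bounded by one on this disc. On the interval of real $t$ in the disc for which $\rho_{t,v}\ge0$, continuity gives

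$$
\Phi(\rho_{t,v})-\Phi(\rho)=\frac\varepsilon i\Big(\Lambda(t)-\overline{\Lambda(\bar t)}\Big).\tag{11}
$$

The right side is holomorphic and bounded by $2\varepsilon$ on $|t|<R$.

*Step 4: candidate approximations for $x\le1/20$.* Write $\sigma=\sigma_{AN}(x)<1/400$, and set

$$
a=x+\sigma\le\tfrac1{16},\qquad L=\lfloor(d-1)/2\rfloor\ge d/4,\qquad r=\min\{L,\lfloor1/(4a)\rfloor\}.
$$

Then $\frac18\min\{da,1\}\le ra\le\frac14$. By (1), $4\sigma\le R\le1/\sqrt N$.

For $\mathbf y\in[0,\infty)^L$ with coordinate sum $|\mathbf y|\le3/8$, let $\rho_{\mathbf y}$ be the diagonal state with spectrum

$$
\big(y_1,\dots,y_L,\ \underbrace{a,\dots,a}_{r-1},\ \tfrac14,\ S_{\mathbf y},\ 0,\dots,0\big),\qquad
S_{\mathbf y}=\tfrac34-(r-1)a-|\mathbf y|\in[\tfrac18,\tfrac34].
$$

This fits in dimension $d$ because $L+r+1\le d$. Define

$$
\Psi(\mathbf y)=\Phi(\rho_{\mathbf y})-F(\rho_{\mathbf y})+f(S_{\mathbf y})-\tilde f(S_{\mathbf y}),
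$$

and put $\Psi(\mathbf y)=0$ when $|\mathbf y|>3/8$. The function $\Psi$ is symmetric, and $|\Psi|\le C\varepsilon$.

Fix $\mathbf u\in[0,\infty)^{L-1}$ with $|\mathbf u|\le1/4$. For $y\in I_x$,

$$
g_{\mathbf u}(y):=f(y)+\Psi(\mathbf u,y)=\text{const}+\Phi(\rho_{(\mathbf u,y)})-\tilde f(S_{(\mathbf u,y)}).
$$

Apply (10) and (11) at the state $\rho_{(\mathbf u,a)}$, with $t=y-a$. They show that $g_{\mathbf u}$ extends holomorphically to $|y-a|<4\sigma$ and stays within $C\varepsilon$ of a constant there. This disc contains $|y-x|\le2\sigma$. By Cauchy's estimate, the $j$-th Taylor coefficient in the variable $(y-x)/\sigma$ has modulus at most $C_0\varepsilon2^{-j}$ for $j\ge1$, with $C_0$ universal.

Thus $g_{\mathbf u}\in\mathcal B$, where $\mathcal B$ is the closure in $C(I_x)$ of the real polynomials with $\|p\|_x\le C_0\varepsilon$.

*Step 5: duality.* So far we know only that $|f-g_{\mathbf u}|\le C\varepsilon$, whereas (2) requires error $C\varepsilon w$. Let $\delta$ be the distance from $f$ to the convex set $\mathcal B$ in the norm $\sup_{I_x}|\cdot|/w$, and suppose $\delta>0$. The Hahn–Banach theorem gives a signed measure $\mu$ on $I_x$ with

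$$
\int w\,d|\mu|=\frac18,\qquad\int(f-g)\,d\mu\ge\frac\delta8\quad\text{for all }g\in\mathcal B.\tag{12}
$$

Since $\mathcal B$ contains all constants, $\mu(I_x)=0$. The Jordan parts $\mu_\pm$ therefore have equal mass, which is at most $d/8\le L$. The probability measures

$$
\nu_\pm=\mu_\pm/L+\big(1-\mu_\pm(I_x)/L\big)\delta_0
$$

satisfy $\nu_+-\nu_-=\mu/L$. Here $\delta_0$ is the point mass at zero.

Choose $J$ uniformly from $\{0,\dots,L-1\}$. Let $\mathbf U$ have $J$ coordinates drawn from $\nu_+$ and $L-1-J$ from $\nu_-$, independently. Put $\chi(t)=\max\{1-4t,0\}$ and $\Xi(\mathbf y)=\chi(|\mathbf y|)\Psi(\mathbf y)$. Changing one coordinate at a time gives

$$
\Big|\mathbb E\int\Xi(\mathbf U,y)\,d\mu(y)\Big|=\Big|\int\Xi\,d\nu_+^{\otimes L}-\int\Xi\,d\nu_-^{\otimes L}\Big|\le C\varepsilon.
$$

Replacing $\chi(|\mathbf U|+y)$ by $\chi(|\mathbf U|)$ changes the left side by at most $C\varepsilon\int y\,d|\mu|\le C\varepsilon$. As $\chi$ vanishes beyond $1/4$, it follows that

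$$
\Big|\mathbb E\Big[\chi(|\mathbf U|)\int(f-g_{\mathbf U})\,d\mu\Big]\Big|\le C\varepsilon.
$$

We have $\mathbb E|\mathbf U|\le1/8$, so $\mathbb E\chi(|\mathbf U|)\ge1/2$. By (12), the left side is at least $\delta/16$. Hence $\delta\le C\varepsilon$, and the inner infimum in (2) is at most $C\varepsilon$ for $x\le1/20$. In particular, $f$ varies by at most $C\varepsilon$ on each of these windows.

*Step 6: the other windows.* For $x>1/20$ we have $w\ge1/25$ on $I_x$. The constant polynomial $f(x)$ therefore suffices if $|f(y)-f(x)|\le C\varepsilon$ on $I_x$. For $x\le19/20$ this follows from (9).

For $x>19/20$ and $y\in I_x$, apply (8) to $(x,1-x)$ and $(y,1-y)$, whose square roots are at distance at most $C/\sqrt N$. This gives $|f(y)+f(1-y)-f(x)-f(1-x)|\le C\varepsilon$. Since $\sigma_{AN}(x)\le\sigma_{AN}(1-x)$, we have $1-y\in I_{1-x}$. Step 5 then gives $|f(1-y)-f(1-x)|\le C\varepsilon$, which completes the proof. ∎

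The restriction $d\ge3$ is needed, since for a qubit every $f$ with $f(1-y)=-f(y)$ has $F=0$. The observable (6) is a combination of conjugacy-class averages, so weak Schur sampling measures it. The estimator is summarized below.

> **Algorithm 1: Locally normalized estimation**
>
> **Input:** $f$, $d$, $N$, and $O(N)$ copies of $\rho$.
>
> **Output:** an estimate of $\operatorname{Tr}f(\rho)$ with precision $O(\gamma_N(f))$.
>
> 1. Choose a nearly optimal slope $\ell$ in (2), and split $f(y)-\ell y=f_0(y)+f_1(y)$ at $2/3$.
> 2. Join the local approximations of $f_0$ into a polynomial $P$ as in Appendix A.
> 3. Apply weak Schur sampling to $N$ copies and set $\hat x=\lambda_1/N$.
> 4. Measure (6) on $M=O(N)$ fresh copies, obtaining $\hat H$.
> 5. Return $\ell+\hat H+f_1(\hat x)$.

## III. Comparison with existing methods

We compare methods by the total number of copies, with joint measurements allowed. Theorem 1 implies that whenever any algorithm attains precision $\varepsilon$ for a given $f$ with $N$ copies, Algorithm 1 attains precision $O(\varepsilon)$ with $O(N)$ copies.

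| Method | Functions | Sample complexity | Optimality |
|---|---|---|---|
| Yao et al. [1] | Degree $n$, coefficient norm $\gamma$ | $O(\gamma^2n/\varepsilon^2)$ | For $y^n$ [2] |
| Chen, Gao, Wang [5] | $-y\ln y$ | $O\big(\frac{d^2}{\varepsilon\ln^2d\,(1+\varepsilon\ln^2d)}+\frac{\ln^2d}{\varepsilon^2}\big)$ | For this function [6] |
| Wang [6] | Those with suitable moment-matched priors | Lower bounds for large $d$ | Checked for each application |
| Theorem 1 | Every continuous $f$ | Least $N$ with $\gamma_N(f)\le\varepsilon$ | For every $f$, up to constants in $N$ and $\varepsilon$ |

*Table I. Bounds for estimating $\operatorname{Tr}f(\rho)$ from identical copies.*

The closest work on upper bounds is [4, 5]. The observable (6) is a quantum U-statistic [10]. Both papers reduce its variance to scalar derivatives, and Proposition S2 and the use of Feynman's identity are essentially in [5]. Our contribution on this side is Proposition S1, which obtains the required polynomial from unrelated local approximations without a logarithmic loss.

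The closest work on lower bounds is [6], which encodes matched moments in Haar-random directions. Step 3 uses the same kind of randomization. Polynomial approximation and duality also have a substantial history in classical functional estimation [11–14]. The master theorem of [6] assumes priors with $\Omega(\ln d)$ matching moments and a gap that dominates their fluctuations. Steps 2, 4 and 5 instead extract an approximating polynomial from an arbitrary estimator. They need no concentration assumption, which is why they apply at every dimension and precision.

The circuit of [1] keeps a practical advantage: it acts on only $n$ copies at a time. Algorithm 1 measures $\Theta(N)$ copies jointly. We have not optimized its constants, and we make no claim about its running time.

## IV. Applications

Throughout this section, $d\ge3$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small universal constant. The proofs are in Appendices C–E.

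### A. Bounded polynomial estimation

The normalization $\sum_{j\ge1}|\alpha_j|=1$ of [1] implies $|f(y)|\le y$ on $[0,1]$. The latter condition still ensures $|\operatorname{Tr}f(\rho)|\le1$, but it is much weaker. For example, it holds for $f(y)=yT_{n-1}(2y-1)$, where $T_k$ is the Chebyshev polynomial. This function has $\gamma=T_{n-1}(3)\ge\frac12(3+2\sqrt2)^{n-1}$.

**Corollary 2.** *Let $n\ge2$. Among real polynomials of degree at most $n$ with $|f(y)|\le y$ on $[0,1]$, the largest sample complexity of estimating $\operatorname{Tr}f(\rho)$ with precision $\varepsilon$ is*

$$
\Theta\left(\frac{n^2}{\varepsilon^2}+\min\Big\{\frac{n^2d}{\ln^2d},\ \frac{n^4}{\ln^4n}\Big\}\right).
$$

The exponential overhead is thus unnecessary, and the optimal dimension-free bound is $\Theta(n^2/\varepsilon^2+n^4/\ln^4n)$. The two scales in the minimum also occur in the variance bound for the particular entropy polynomial of [5].

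### B. Partition function estimation

The bound given in [1] for $\operatorname{Tr}e^{-\beta\rho}$ is $\tilde O(e^{2\beta}/(\varepsilon^2\kappa))$, where $\kappa$ is the least nonzero eigenvalue. The optimal cost is at most quadratic in $\beta$ and needs no assumption on $\kappa$.

**Corollary 3.** *For $\beta\ge1$, the sample complexity of estimating $\operatorname{Tr}e^{-\beta\rho}$ with precision $\varepsilon$ is $\Theta(\beta\min\{\beta,d\}/\varepsilon^2)$.*

### C. Eigenvalue filter

A filter with threshold $\theta$ and transition width $\delta$ is given by $g(y)=\min\{1,\max\{y-\theta,0\}/\delta\}$. The normalized count $\theta\operatorname{Tr}g(\rho)$ lies in $[0,1]$.

**Corollary 4.** *If $1/d\le\theta\le1/4$ and $0<\delta\le\theta/\ln(1/\theta)$, the sample complexity of estimating $\theta\operatorname{Tr}g(\rho)$ with precision $\varepsilon$ is*

$$
\Theta\left(\frac1{\delta^2\varepsilon^2\ln^2(1/\theta)}\right).
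$$

## V. Conclusions

For every continuous $f$ and every $d\ge3$, the cost of estimating $\operatorname{Tr}f(\rho)$ is determined by the one-variable approximation problem (2), up to universal constants in precision and sample size. The coefficient norm of [1] becomes the optimal measure of difficulty once it is computed on windows of radius $\sigma_N$ and traded against a weighted approximation error.

The theorem concerns one state and unrestricted measurements. It would be useful to have corresponding characterizations for functions of two noncommuting states, and for measurements on a bounded number of copies at a time.

## Appendix A: Polynomial Construction

**Proposition S1.** *Under (3), there is a real polynomial $P$ of degree at most $2N$ satisfying (5).*

**Proof.** We patch the local polynomials smoothly, correct the result to a holomorphic function, and take its Bernstein polynomial. The correction uses a weighted Cauchy kernel, a standard device in complex analysis [15].

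*Local data.* Put $s(x)=\frac1{20}\sqrt{b(x)/N}$ for $x\ge0$ and $s(x)=s(0)$ for $x<0$. This function is nondecreasing and satisfies

$$
|s(x)^2-s(y)^2|\le s(0)|x-y|/20.\tag{S1}
$$

In particular, it is $1/40$-Lipschitz. For $0\le x\le1/2$ we have $s(x)\le\sigma_N(x)$ and $x+s(x)<2/3$. For $x>1/2$, replace $p_x$ by the constant $f_0(x)$ and use (4). After dividing everything by a universal constant, we have for every $x\ge0$

$$
\begin{aligned}
|p_x(z)-p_x(x)|&\le1&&(z\in\mathbb C,\ |z-x|\le s(x)),\\
|f_0(y)-p_x(y)|&\le w(y)&&(y\ge0,\ |y-x|\le s(x)).
\end{aligned}\tag{S2}
$$

*Smooth patching.* Let $a_0=0$, $a_{k+1}=a_k+s(a_k)/10$ and $h_k=p_{a_k}-p_{a_{k-1}}$. Fix a smooth $\omega:[0,1]\to[0,1]$ equal to zero near $0$ and to one near $1$. For $\zeta=x+it$, define $\tilde g(\zeta)=p_0(\zeta)$ if $x\le a_1$, and

$$
\tilde g(\zeta)=p_{a_{k-1}}(\zeta)+\omega\Big(\frac{x-a_k}{a_{k+1}-a_k}\Big)h_k(\zeta)\qquad\text{if }a_k\le x\le a_{k+1},\ k\ge1.
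$$

We work on $\Omega=\{x+it:-1<x<3,\ |t|<s(x)/100\}$. The derivative $\bar\partial\tilde g$ vanishes for $x\le a_1$.

For $x\in[a_k,a_{k+1}]$ with $k\ge1$ and $x<3$, we have $s(x)\le11x$. The disc of radius $s(x)/20$ about $x$ lies in the discs of (S2) for both $a_{k-1}$ and $a_k$. Thus $|h_k|\le4w(x)$ on its real diameter. On the whole disc,

$$
|h_k|\le4+2w(x)\le4w(x)e^{K(x)},\qquad K(x):=\ln\frac{12}{w(x)}\ge1.
$$

In the upper unit half-disc, the semicircle has harmonic measure $\frac4\pi\arctan t$ at $it$. The maximum principle for $\ln|h_k|$ on each half-disc therefore gives

$$
|\bar\partial\tilde g(x+it)|\le C\frac{w(x)}{s(x)}\,e^{26K(x)|t|/s(x)}.\tag{S3}
$$

*Holomorphic correction.* For $\zeta=x+it\in\Omega$ with $x\ge a_1$, put $v=(z-\zeta)/s(x)$ and

$$
\kappa(z,\zeta)=\frac{w(z)}{w(\zeta)}\exp\Big(-K(x)\big[v^2+27i\operatorname{sgn}(t)\,v\big]\Big),\qquad
r(z)=\frac1\pi\int_{\Omega\cap\{x\ge a_1\}}\frac{\kappa(z,\zeta)\,\bar\partial\tilde g(\zeta)}{z-\zeta}\,dx\,dt.
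$$

The kernel $\kappa$ is entire in $z$ and equals one at $z=\zeta$. Since $1/(\pi z)$ is a fundamental solution of $\bar\partial$, the function $g=\tilde g-r$ is holomorphic on $\Omega$.

Write $z=y+i\tau\in\Omega$ and $v=\xi+i\eta$. By (S3),

$$
|\kappa\,\bar\partial\tilde g|\le C\frac{|w(z)|}{s(x)}\exp\Big(K(x)\Big[-\xi^2+\eta^2+\frac{27|\tau|-|t|}{s(x)}\Big]\Big).
$$

If $\tau=0$, then $\eta^2\le|t|/s(x)$, and this is at most $C|w(y)|e^{-\xi^2}/s(x)$.

For general $z\in\Omega$, the Lipschitz bound on $s$ gives $|\tau|\le s(x)(1+|\xi|)/100$ and $|\eta|\le(1+|\xi|)/50$. The bracket is then at most $1-\xi^2/2$. Also $|w(z)|\le Cw(x)(1+|\xi|)$, because $s(x)\le11x$. Since $w(x)e^{K(x)}=12$, we obtain $|\kappa\,\bar\partial\tilde g|\le Ce^{-\xi^2/4}/s(x)$.

We next check that

$$
\int_\Omega\frac{e^{-\xi^2/4}}{s(x)|z-\zeta|}\,dx\,dt\le C.
$$

Put $D=|x-y|/s(y)$. On the region $D\le1$ we have $s(x)\asymp s(y)$ and $|z-\zeta|\le Cs(y)$, so its contribution is at most $C$. For $D>1$, (S1) gives $\xi^2\ge D^2/(1+D)\ge D/2$. Integrating first in $t$ bounds this part by $C\int_1^\infty e^{-D/8}\,dD/D$.

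It follows that $|r|\le C$ on $\Omega$ and $|r|\le Cw$ on $[0,2]$.

Let $y\in[0,2]$ and $|z-y|\le s(y)/200$. Then $z\in\Omega$, and $\tilde g(z)$ is a convex combination of values $p_{a_k}(z)$ whose discs contain both $y$ and $z$. So (S2) gives $|\tilde g(z)-f_0(y)|\le C$ and $|\tilde g(y)-f_0(y)|\le w(y)$. Apply Cauchy's estimate to $g$, and then replace $g$ by its real part on $[0,2]$. This gives

$$
|g(y)-f_0(y)|\le Cw(y),\qquad\Big|\frac{g^{(m)}(y)}{m!}\Big|^2\le\Big(\frac{CN}{b(y)}\Big)^m\qquad(0\le y\le2,\ m\ge1).\tag{S4}
$$

*The polynomial and its bias.* Define $P(y)=\mathbb E\,g(X/N)$, where $X\sim\operatorname{Bin}(2N,y/2)$. By continuity it suffices to prove (5) for $0<y\le1$. The variable $X/N$ has mean $y$ and variance at most $y/N$.

Let $q(y)=y^2/2+(y\ln y)/d$. By (S4), $|g''|\le CNq''$, so both functions $CNq\pm g$ are convex. Jensen's inequality and the bound $u\ln(u/y)\le u(u/y-1)$ give

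$$
|P(y)-g(y)|\le CN\big(\mathbb E\,q(X/N)-q(y)\big)\le C(y/2+1/d).
$$

This proves the first part of (5).

*First derivative bound.* Let $1\le m\le2N$. Take independent variables $X'\sim\operatorname{Bin}(2N-m,y/2)$ and $U_1,\dots,U_m$ uniform on $[0,1]$. Put $Z=X'+\sum_jU_j$ and $\vartheta=(2N)^{\underline m}/(2N)^m\le1$. Differentiating the Bernstein polynomial gives $P^{(m)}(y)=\vartheta\,\mathbb E\,g^{(m)}(Z/N)$. Moreover,

$$
\mathbb E(Z+d)^{-m}\le\mathbb E\Big(X'+1+\sum_{j<m}U_j\Big)^{-m}
=\mathbb E\prod_{j=1}^m\frac1{X'+j}\le\frac{(2/y)^m}{(2N)^{\underline m}}.
$$

The equality is the formula for the $(m-1)$-th finite difference of $1/u$. The last inequality follows by shifting the index of the binomial sum by $m$. Hence $\vartheta\,\mathbb E(Z+d)^{-m}\le\max\{Ny,d\}^{-m}$.

Since $b(Z/N)^{-m}\le1+(N/d)^m(Z+d)^{-m}$, we get $\vartheta\,\mathbb E\,b(Z/N)^{-m}\le(3/b(y))^m$. By (S4) and Cauchy–Schwarz,

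$$
|P^{(m)}(y)/m!|^2\le(CN/b(y))^m.\tag{S5}
$$

*Second derivative bound.* The orthogonal expansion of $g(X/N)$ in the $2N$ underlying Bernoulli variables gives

$$
\operatorname{Var}g(X/N)=\sum_{m=1}^{2N}\binom{2N}m^{-1}\big(y(2-y)\big)^m\Big|\frac{P^{(m)}(y)}{m!}\Big|^2.
$$

On $[0,2]$ we have $b(u)\ge u/2$. Thus (S4) implies

$$
|g(u)-g(y)|\le C\sqrt N\,|\sqrt u-\sqrt y|\le C\sqrt{N/y}\,|u-y|,
$$

so the variance is at most $C$. Therefore $|P^{(m)}(y)/m!|^2\le C(2eN/(my))^m$. Taking the smaller of this bound and (S5) proves (5). ∎

## Appendix B: Variance of the Cycle Observable

The following is a form of the variance bound in [5, Section 4]; see also [4, 10]. We include a proof for completeness.

**Proposition S2.** *The observable (6) satisfies (7).*

**Proof.** By continuity, assume $\rho>0$. For every matrix $\tau$ of trace one, $\operatorname{Tr}(H\tau^{\otimes M})$ equals $\mathcal P(\tau):=\operatorname{Tr}P(\tau)$.

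Choose an orthonormal matrix basis $B_0=I,B_1,\dots$ for the inner product $\operatorname{Tr}(\rho B^\dagger B')$. The matrices $\rho B_k^\dagger$ are traceless for $k\ge1$. Parseval's identity in the tensor product basis and the permutation invariance of $H$ give

$$
\operatorname{Var}H=\sum_{m=1}^{2N}\frac1{m!\,M^{\underline m}}\sum_{k_1,\dots,k_m\ge1}\big|D^m\mathcal P(\rho)[\rho B_{k_1}^\dagger,\dots,\rho B_{k_m}^\dagger]\big|^2.
$$

Allowing the index zero can only increase the inner sum, and makes it independent of the orthonormal basis. We may then use the directions $\rho B^\dagger=\sqrt{x_i}\,|i\rangle\langle j|$ in an eigenbasis of $\rho$. We have

$$
D^m\mathcal P(\rho)\big[|i_1\rangle\langle j_1|,\dots,|i_m\rangle\langle j_m|\big]
=m\varphi_{\mathbf i}\cdot\#\{m\text{-cycles }\pi:\ j_a=i_{\pi(a)}\text{ for all }a\}.
$$

To verify this, take $P(y)=y^k$ and expand the trace. Each admissible cyclic order contributes $k$ times the complete homogeneous polynomial of degree $k-m$ in $x_{i_1},\dots,x_{i_m}$. By the Hermite–Genocchi formula, this contribution equals $m\varphi_{\mathbf i}$.

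The sum over $\mathbf j$ of the squared count is the number of pairs of $m$-cycles with $\mathbf i\circ\pi=\mathbf i\circ\pi'$. It is at most $(m-1)!\,|\operatorname{Stab}(\mathbf i)|$. Each sorted tuple has $m!/|\operatorname{Stab}(\mathbf i)|$ rearrangements, and (7) follows. ∎

## Appendix C: Estimating Bounded Polynomials

**Proof of Corollary 2.** *Upper bound.* Write $f(y)=yq(y)$, and take $\ell=0$ and $p=f$ in (2). Let $N\ge2$ and $\sigma=\sigma_N(x)$. Cauchy's estimate gives $\|f\|_x\le\max_{|z-x|\le2\sigma}|f(z)-f(x)|$.

Put $k=\max\{1,N\sigma^2/(x+\sigma)\}$. By (1), we have $k\le k_*:=\min\{d,\sqrt{2N}\}$ and $x+\sigma\le3/k$.

Write $x=\sin^2\theta_0$ with $\theta_0$ real. Lifting the segment from $x$ to $z$ gives $z=\sin^2\theta$ with

$$
|\theta-\theta_0|\le\int_x^z\frac{|d\zeta|}{2\sqrt{|\zeta(1-\zeta)|}}
\le\frac{C\sigma}{\sqrt{x+\sigma}}+\frac{C\sigma}{\sqrt{1-x+\sigma}}\le C\sqrt{k/N}.
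$$

The second inequality uses $\max\{|\zeta|,|1-\zeta|\}\ge1/2$, together with $|\zeta|\ge|x-t|$ and $|1-\zeta|\ge|1-x-t|$ for $t=|\zeta-x|$. The third uses (1).

The function $q(\sin^2\theta)$ is a trigonometric polynomial of degree at most $2n$, bounded by one. Bernstein's inequality bounds its $j$-th derivative on $\mathbb R$ by $(2n)^j$. Taylor expansion therefore gives

$$
\|f\|_x\le2\sigma+\frac6k\big(e^{a\sqrt k}-1\big),\qquad a=Cn/\sqrt N.
$$

The function $(e^{at}-1)/t^2$ is convex for $t>0$, so it suffices to check $k=1$ and $k=k_*$. If $a\sqrt{k_*}\le\frac12\ln k_*$, both endpoint values are $O(a)$, and hence $\gamma_N(f)\le Cn/\sqrt N$. This condition holds when $N\ge Cn^2d/\ln^2d$, and also when $N\ge Cn^4/\ln^4n$. Theorem 1 gives the upper bound.

*First lower bound.* Take $f(y)=y(1-y)T_{2j}(2y-1)$ with $j=\lfloor n/2\rfloor-1$. On the spectrum $(\cos^2\frac\phi2,\sin^2\frac\phi2,0,\dots)$, the target is $\frac12\sin^2\phi\cos2j\phi$. It has modulus $1/2$ at $\phi=\pi/2$ and vanishes within distance $C/n$ of that point. By (8), $1/2\le C\varepsilon(1+\sqrt N/n)$, so $N=\Omega(n^2/\varepsilon^2)$.

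*Second lower bound.* Take $f(y)=yT_{n-1}(2y-1)$. By Theorem 1, it suffices to show that $\gamma_N(f)\ge1/3$ whenever

$$
16\le N\le c_0\min\{n^2d/\ln^2d,\ n^4/\ln^4n\},
$$

for a small universal $c_0$. Let $x=1/d$, so that $\sigma=\sigma_N(x)\asymp N^{-1/2}$, and put $k=\min\{d,\sqrt N\}$. On $J=[x+\sigma/4,x+\sigma/2]$ we have $y\asymp1/k$ and $w(y)\le2y$.

The angle $\arccos(2y-1)$ changes by at least $c\sqrt{k/N}$ across $J$. So $J$ contains $K+1$ points at which $f(y)=\pm y$ with alternating signs, where $K\ge cn\sqrt{k/N}-2$. Choosing $c_0$ small makes $n\sqrt{k/N}$ an arbitrarily large multiple of $\ln k$. We may thus assume that $K\ge2$ and $2^{-K}\le\min_Jy$.

Suppose that $\gamma_N(f)<1/3$, and take the corresponding $\ell$ and $p$ at $x$. Deleting the terms of degree at least $K$ from the expansion of $p$ about $x$ changes it on $J$ by at most $2^{-K}/3\le y/3$. Adding $\ell y$ produces a polynomial of degree less than $K$ whose distance from $f(y)$ is less than $y$ throughout $J$. It must change sign $K$ times, which is impossible. ∎

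## Appendix D: Estimating Partition Functions

**Proof of Corollary 3.** Using Taylor polynomials of $e^{-\beta y}$ in (2) gives $\gamma_N\le\sup_xe^{-\beta x}(e^{\beta\sigma_N(x)}-1)$. Suppose that $a^2:=\beta\min\{\beta,d\}/N\le1$. The definition of $\sigma_N$ gives $\beta\sigma_N(x)\le a\sqrt{2(1+\beta x)}$. Thus

$$
\gamma_N\le a\sup_{u\ge0}\sqrt{2(1+u)}\,e^{\sqrt{2(1+u)}-u}\le Ca,
$$

and Theorem 1 gives the upper bound.

For the lower bound, let $k=\lceil\min\{\beta,d\}/2\rceil\le\min\{\beta,d-1\}$. Compare a pure state with the state having one eigenvalue $1-k/(2\beta)$ and $k$ eigenvalues $1/(2\beta)$. The targets differ by at least

$$
k(1-e^{-1/2})-\tfrac k2e^{-\beta/2}\ge0.09k.
$$

The squared distance between the square roots of the spectra is at most $k/\beta$. Hence (8) gives $N=\Omega(k\beta/\varepsilon^2)$. ∎

## Appendix E: Estimating Eigenvalue Filters

**Proof of Corollary 4.** Let $f=\theta g$ and $K=\ln(1/\theta)$. By Theorem 1 and monotonicity, it suffices to prove that $\gamma_N(f)\asymp1/(\delta K\sqrt N)$ for $N\ge32/(\delta K)^2$. In this range, every window has radius $\sigma\le\delta K/4\le\theta/4$.

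*Upper bound.* If $x<3\theta/4$, then $f$ vanishes on $I_x$. Otherwise $w\ge\theta/2$ on $I_x$. The function $f$ is $\theta/\delta$-Lipschitz on $\mathbb R$. Jackson's theorem gives a polynomial $p$ of degree $m=\lceil K/2\rceil$ with error at most $C\theta\sigma/(\delta m)$ on $[x-\sigma,x+\sigma]$.

On that interval, $|p-f(x)|\le C\theta\sigma/\delta$. The coefficient norm of $T_j$ is at most $(1+\sqrt2)^j$, so Chebyshev expansion gives $\|p\|_x\le Ce^m\theta\sigma/\delta\le C\sqrt\theta\,\sigma/\delta$. Both terms of (2) are therefore at most $C\sigma/(\delta K)$.

*Lower bound.* Take $x=\theta$, so that $\sigma\asymp N^{-1/2}$. Let $\gamma>\gamma_N(f)$ and $m=\lceil2K\rceil\ge3$. On $|y-\theta|\le\sigma/2$ we have $w\le3\theta$, and truncating the local polynomial at degree $m$ costs at most $\gamma2^{-m}\le\gamma\theta$. So $f$ is within $4\gamma\theta$ of a polynomial of degree at most $m$ there.

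Rescale this interval to $[-1,1]$ and put $h=1/m$. The ramp $r(t)=\min\{\max\{t,0\},2\delta/\sigma\}$ is then within $E=8\gamma\delta/\sigma$ of a polynomial $p$ of degree at most $m$. Note that $2\delta/\sigma\ge2h$. We claim that $E\ge ch$, and may assume $E\le h$.

The polynomial $q(t)=p(t+h)-2p(t)+p(t-h)$ is bounded by $6h$ on $[-1/2,1/2]$. On $[-h,h]$ it is within $4E$ of $h-|t|$. Bernstein's inequality gives $|q''|\le Cm^2h$ on $[-1/4,1/4]$. Taking a second difference at zero with step $\eta h$, where $0<\eta\le1/2$, yields

$$
2\eta h\le16E+C\eta^2h.
$$

A small constant $\eta$ proves the claim. Hence $\gamma\ge c\sigma/(\delta m)\ge c/(\delta K\sqrt N)$. ∎
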